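\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Error Control for Online Verification from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online verification systems let cheap verifiers decide most language model responses and consult a costly oracle on a random subset. Hajihashemi and Shen bound the false-accept and false-reject rates of one such system, OMVV, by applying Freedman's inequality to each of its $K$ verifiers and combining the $K$ bounds. We give a shorter proof that treats the whole pool at once. A potential built from the error count and the sum of the thresholds does not increase in expectation, and Markov's inequality finishes the argument. This proves their theorem, with a smaller slack, for every label sequence chosen in advance and for arbitrary adaptive scores and routing. If the labels may also react to the algorithm, the same inequality gives error control with an additional iterated logarithm. An example shows that this factor is necessary, so the original slack cannot hold for such streams.
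\end{abstract}

\section{INTRODUCTION}
A language model that answers a stream of queries will sometimes be wrong, and checking every response against ground truth is expensive. Selective verification reduces this cost with a cheap score and two thresholds: high scores are accepted, low scores are rejected, and the rest go to an oracle \citep{kiyani}. Online Multi-Verifier Verification (OMVV), due to \citet{hs}, extends the scheme to a pool of $K$ verifiers with learned routing. Its main guarantee, their Theorem~1, bounds the amount by which the two realized error rates can exceed their targets. That theorem is our subject. Their regret bound for the router is a separate result and is not treated here.

The existing proof works one verifier at a time. It splits an importance-weighted error into the true error and a martingale difference, telescopes the updates, confines each threshold to an interval by a case-by-case induction, and bounds increments and conditional variances in order to apply Freedman's inequality. A union bound then reassembles the pool. Splitting the stream in this way also leaves a gap. Freedman's inequality needs a variance bound fixed in advance, whereas their Claim~4 uses the number of incorrect responses routed to a verifier. Even for fixed labels, that number depends on the oracle coins through the routing weights.

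The split can be avoided. Whichever verifier is selected, the \emph{sum} of the accept thresholds obeys the same one-step inequality. We place this sum and the error count in one exponential potential. The proof then needs a one-sided bound on the thresholds, a second-order Taylor expansion, and Markov's inequality.

\textbf{Contributions.} The paper establishes the following.
\begin{enumerate}
\item[I)] We prove the error-control theorem without a per-verifier lemma, a martingale concentration theorem, or a union bound over the pool.
\item[II)] The resulting slack is smaller on every run. Its square-root term does not depend on $K$, and the linear term from Freedman's inequality is absent.
\item[III)] We determine what happens when labels react to earlier decisions, a case the original statement does not distinguish. The original slack fails there, and our argument gives a replacement of optimal order in the sample count.
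\end{enumerate}

\section{RELATED WORKS}
The closest works are \citet{hs} and its single-verifier predecessor \citet{kiyani}, whose Theorem~5.1 contains the slack function in Equation~\ref{eq:delta} below. Both build on online conformal prediction, where errors are charged to the displacement of a bounded threshold \citep{gibbs,angelopoulos}. Our Claim~1 is the one-sided form of that argument, summed over the pool. A second line of work handles intermittent feedback through importance weighting and controls expected coverage \citep{zhao,wang}, while \citet{qiao} give high-probability bounds for a related recursion with one threshold per action. The probabilistic ideas we use are classical. Exponential supermartingales underlie the inequality of \citet{freedman} and the high-probability analysis of adversarial bandits \citep{auer}. The union bound over doubling sample sizes is the standard device for confidence sequences \citep{howard}, and defeating a fixed-sample bound by optional stopping is discussed already by \citet{robbins}. What we add is the pooled potential, together with the observation that a Taylor estimate suffices in the entire range where the desired bound is not vacuous.

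\section{PROBLEM SETUP}
We keep the model and most of the notation of \citet{hs}.

\textbf{Responses and decisions:} At round $t$ a response arrives with a hidden label $g_t\in\{0,1\}$, where $1$ means correct. A verifier $k_t\in\{1,\dots,K\}$ is selected, assigns a score $s_t\in[0,1]$, and makes a decision $d_t\in\{A,R,Q\}$: accept, reject, or defer to the oracle.

\textbf{Streams:} A stream is \emph{oblivious} if its labels form an arbitrary sequence chosen before the run. If that sequence is random, we condition on it. A stream is \emph{adaptive} if $g_t$ may depend on earlier rounds. In both cases the scores and the routing may depend on the past in any way.

\textbf{Errors:} For $b\in\{0,1\}$, let $N_b(T)$ count the rounds $t\le T$ with $g_t=b$, and let $N_b^{(k)}(T)$ count those that also have $k_t=k$. The error rates are
\[
\Err_I(T):=\frac{\sum_{t\le T}\one[g_t=0,\,d_t=A]}{N_0(T)},\qquad
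\Err_{II}(T):=\frac{\sum_{t\le T}\one[g_t=1,\,d_t=R]}{N_1(T)}.
\]
Any rate or slack whose sample count is zero is defined to be zero.

\textbf{Problem Statement.} For a step size $\eta>0$ and a lower bound $q_{\min}>0$ on the oracle query probabilities, the slack of \citet{hs} is given by
\begin{gather}
\Delta(N,\delta):=\frac{1+2\eta/q_{\min}}{\eta N}
+\sqrt{\frac{2\log(4/\delta)}{Nq_{\min}}}
+\frac{\log(4/\delta)}{3Nq_{\min}},\label{eq:delta}\\
\Delta^I_{\mathrm{pool}}(T,\delta):=\frac1{N_0(T)}\sum_{k=1}^K
N_0^{(k)}(T)\,\Delta\big(N_0^{(k)}(T),\delta/K\big),\label{eq:pool}
\end{gather}
and $\Delta^{II}_{\mathrm{pool}}$ is the same expression with $N_1$ in place of $N_0$.
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Given:} a horizon $T\ge1$, targets $\alpha_I,\alpha_{II}\in(0,1)$, and $\delta\in(0,1)$.

\textbf{Goal:} show that $\Err_I(T)\le\alpha_I+\Delta^I_{\mathrm{pool}}(T,\delta)$ and $\Err_{II}(T)\le\alpha_{II}+\Delta^{II}_{\mathrm{pool}}(T,\delta)$ hold together with probability at least $1-\delta$.
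\end{minipage}}
\end{center}

\section{METHODOLOGY}
Only the threshold rule of OMVV enters the proof, so we recall that part alone. The exponential-weights router and the logistic score combiner are particular ways of producing $k_t$ and $s_t$.

\subsection{ALGORITHM}
Verifier $k$ starts with thresholds $0\le\tau_R^{(k),1}\le\tau_A^{(k),1}\le1$. The decision and the oracle query probability at round $t$ are
\[
(d_t,q_t)=
\begin{cases}
(A,P_A), & s_t>\tau_A^{(k_t),t},\\
(R,P_R), & s_t\le\tau_R^{(k_t),t},\\
(Q,1), & \text{otherwise},
\end{cases}
\]
where $P_A,P_R\in[q_{\min},1]$ may vary with $t$. A coin $O_t\in\{0,1\}$ then determines whether the oracle is queried. It does not alter $d_t$. Let $\mathcal H_t$ be the information just before this coin is tossed, including all earlier rounds and $g_t,k_t,s_t,q_t$. Then
\begin{equation}\label{eq:coin}
\E[O_t\mid\mathcal H_t]=q_t\ge q_{\min}.
\end{equation}
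Define the excess errors
\[
y_t^A:=\one[g_t=0]\big(\one[d_t=A]-\alpha_I\big),\qquad
y_t^R:=\one[g_t=1]\big(\one[d_t=R]-\alpha_{II}\big).
\]
Only the verifier $k=k_t$ is updated:
\begin{align}
\tau_A^{(k),t+1}&=\max\Big(\tau_R^{(k),t},\ \tau_A^{(k),t}+\eta\,O_t\,y_t^A/q_t\Big),\label{eq:upA}\\
\tau_R^{(k),t+1}&=\min\Big(\tau_A^{(k),t+1},\ \tau_R^{(k),t}-\eta\,O_t\,y_t^R/q_t\Big).\label{eq:upR}
\end{align}
By construction, $\tau_R^{(k),t}$ is at most both $\tau_A^{(k),t}$ and $\tau_A^{(k),t+1}$.

\section{THEORETICAL ANALYSIS}
\textbf{Error control.} Write $N_b:=N_b(T)$ and $C:=1/\eta+1/q_{\min}$. Let $K_b\le K$ be the number of verifiers with $N_b^{(k)}(T)>0$. The outer inequalities in the next statement are Theorem~1 of \citet{hs}, with its exact slack.

\begin{theorem}[Error control]\label{thm:main}
Let $T\ge1$ and $\delta\in(0,1)$, and put
\[
\Gamma_b:=\frac{CK_b}{N_b}+\sqrt{\frac{2\log(2/\delta)}{N_b\,q_{\min}}}.
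\]
On every oblivious stream, the following hold together with probability at least $1-\delta$:
\begin{align*}
\Err_I(T)&\le\alpha_I+\Gamma_0\le\alpha_I+\Delta^I_{\mathrm{pool}}(T,\delta),\\
\Err_{II}(T)&\le\alpha_{II}+\Gamma_1\le\alpha_{II}+\Delta^{II}_{\mathrm{pool}}(T,\delta).
\end{align*}
\end{theorem}

The complete proof is in Section~\ref{sec:main}. When the rounds are shared evenly, the square-root term is smaller than the original one by a factor of more than $\sqrt K$.

\textbf{Adaptive streams.} Obliviousness is used only to know $N_0$ and $N_1$ before the run. It can be dropped at the price of an iterated logarithm, and no analysis of OMVV can avoid that price.

\begin{theorem}[Adaptive streams]\label{thm:adaptive}
Let $K\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every adaptive stream and every $T\ge1$, with probability at least $1-\delta$ both $\Err_I(T)\le\alpha_I+\Gamma_0'$ and $\Err_{II}(T)\le\alpha_{II}+\Gamma_1'$, where
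\[
\Gamma_b':=\frac{CK_b}{N_b}+2\sqrt{\frac{\log\big(2\log_2^2(4N_b)/\delta\big)}{N_b\,q_{\min}}}.
\]
\item[(b)] Let $\gamma(N)=o\big(\sqrt{(\log\log N)/N}\big)$. There are parameters of OMVV and an adaptive stream for which
\[
\Pr\big[\Err_I(T)>\alpha_I+\gamma(N_0(T))\big]\longrightarrow1\qquad\text{as }T\to\infty.
\]
The same is true with $\Delta^I_{\mathrm{pool}}(T,\delta)$ in place of $\gamma(N_0(T))$.
\end{enumerate}
\end{theorem}

The original theorem, with its exact slack, is therefore true for arbitrary label sequences and false for arbitrary adaptive adversaries. Theorem~\ref{thm:adaptive} is proved in Section~\ref{sec:adaptive} and is not needed for Theorem~\ref{thm:main}.

\section{CONCLUSION}
The error guarantee of OMVV follows from one potential for the whole pool and Markov's inequality. The argument applies to any router and any scores in $[0,1]$, and it confines the effect of the pool size to a term of order $K/N_b$. It also covers adaptive streams, with an iterated logarithm that cannot be removed.

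\appendix
\section{Proofs}
Throughout, $q:=q_{\min}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
The theorem is a special case of one tail bound.

\begin{lemma}[Pooled tail bound]\label{lem:tail}
On every stream, oblivious or adaptive, and for all constants $\varepsilon>0$ and $n\ge1$,
\[
\Pr\Big[N_0\ge n\ \text{ and }\ \Err_I(T)>\alpha_I+\frac{CK_0}{N_0}+\varepsilon\Big]\le e^{-qn\varepsilon^2/2}.
\]
The same bound holds for $\Err_{II}(T)$ with $\alpha_{II}$, $N_1$ and $K_1$.
\end{lemma}

Both error types are handled by the same two claims, with the notation
\begin{align*}
\text{accept side:}&\quad (b,\alpha,y_t):=(0,\alpha_I,y_t^A),
&D_t&:=\frac1\eta\sum_{k}\big(\tau_A^{(k),t+1}-\tau_A^{(k),1}\big),\\
\text{reject side:}&\quad (b,\alpha,y_t):=(1,\alpha_{II},y_t^R),
&D_t&:=\frac1\eta\sum_{k}\big(\tau_R^{(k),1}-\tau_R^{(k),t+1}\big).
\end{align*}
On either side $D_0=0$. Whichever verifier is selected, Equations~\ref{eq:upA} and~\ref{eq:upR} give
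\begin{equation}\label{eq:drift}
D_t-D_{t-1}\ge O_t\,y_t/q_t .
\end{equation}

\textbf{Claim 1 (Displacement).} On every run, $D_T\le CK_b$.
\begin{proof}
An accept threshold starts at or above $0$. It rises only on a false accept, when it lies below $s_t\le1$, and then by at most $\eta/q$. So it never exceeds $1+\eta/q$. A reject threshold starts at or below $1$. It falls only on a false reject, when it is at least $s_t\ge0$, and then by at most $\eta/q$. So it never drops below $-\eta/q$. On either side, a verifier contributes at most $(1+\eta/q)/\eta=C$ to $D_T$, and it contributes $0$ if it receives no round with label $b$.
\end{proof}

\textbf{Claim 2 (Potential).} If $0<\varepsilon\le1-\alpha$, then $\E[\Phi_T]\le1$, where
\[
\Phi_t:=\exp\Big\{\varepsilon q\Big(\sum_{i\le t}y_i-D_t-\frac{\varepsilon}{2}N_b(t)\Big)\Big\}.
\]
\begin{proof}
We have $\Phi_0=1$, and a round with $g_t\ne b$ leaves $\Phi$ unchanged. Suppose $g_t=b$ and put $h:=\varepsilon qO_t/q_t$. By Equation~\ref{eq:coin}, $0\le h\le\varepsilon$ and $\E[h\mid\mathcal H_t]=\varepsilon q$.

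Taylor's theorem gives $e^{-hy_t}=1-hy_t+\frac12h^2y_t^2e^{\xi}$ for some $\xi$ between $0$ and $-hy_t$. If $y_t=1-\alpha$, then $\xi\le0$ and $y_t^2e^\xi\le1$. If $y_t=-\alpha$, then $y_t^2e^\xi\le\alpha e^\varepsilon\le(1-\varepsilon)e^\varepsilon\le1$. Since $h^2\le\varepsilon h$, in both cases
\[
e^{-hy_t}\le1-h\,(y_t-\varepsilon/2).
\]
Let $x:=\varepsilon q(y_t-\varepsilon/2)$, which is determined by $\mathcal H_t$. Equation~\ref{eq:drift} gives $\Phi_t\le\Phi_{t-1}\,e^{x}e^{-hy_t}$, and so
\[
\E[\Phi_t\mid\mathcal H_t]\le\Phi_{t-1}\,e^{x}(1-x)\le\Phi_{t-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
An error rate is at most $1$, so the event is empty unless $\varepsilon\le1-\alpha$. On the event, $\sum_{t\le T}y_t>CK_b+\varepsilon N_b$ and $N_b\ge n$, so Claim~1 gives $\Phi_T>e^{qn\varepsilon^2/2}$. Claim~2 and Markov's inequality give the bound.
\end{proof}

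\begin{proof}[Proof of Theorem~\ref{thm:main}]
On an oblivious stream $N_b$ is a constant, and there is nothing to prove for side $b$ if it is zero. Otherwise take $n=N_b$ and $\varepsilon=\sqrt{2\log(2/\delta)/(qN_b)}$ in Lemma~\ref{lem:tail}. Each of the two bounds with slack $\Gamma_b$ then fails with probability at most $\delta/2$.

To compare the slacks, note that $N\Delta(N,\delta/K)\ge C+\sqrt{2N\log(2/\delta)/q}$ for $N\ge1$. Sum this over the $K_b$ nonzero counts $N=N_b^{(k)}(T)$, use $\sum_k\sqrt{N_b^{(k)}(T)}\ge\sqrt{N_b}$, and divide by $N_b$. The result is $\Delta^I_{\mathrm{pool}}\ge\Gamma_0$ and $\Delta^{II}_{\mathrm{pool}}\ge\Gamma_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{sec:adaptive}
\begin{proof}[Proof of part (a)]
For $j\ge0$, let $\delta_j:=\delta/(2(j+1)(j+2))$. Apply Lemma~\ref{lem:tail} with $n=2^j$ and $\varepsilon_j=\sqrt{2\log(1/\delta_j)/(q2^j)}$. Over both sides and all $j$, the failure probabilities sum to at most $2\sum_j\delta_j=\delta$. Outside these events, if $N_b\ge1$, use the bound for $j=\lfloor\log_2N_b\rfloor$. Since $2^j>N_b/2$ and $(j+1)(j+2)\le\log_2^2(4N_b)$, we have $CK_b/N_b+\varepsilon_j\le\Gamma_b'$.
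\end{proof}

Part (b) uses the law of the iterated logarithm \citep{hw}: if $F_m$ is the $m$th partial sum of an i.i.d.\ sequence with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, then almost surely
\[
\limsup_{m\to\infty}\frac{F_m-\mu m}{\sqrt{2\sigma^2m\log\log m}}=1.
\]

\begin{proof}[Proof of part (b)]
Take $\alpha_I=2/3$, $\eta=3/2$, $P_A=P_R=1/2$, and all initial thresholds equal to $0$. The scores of OMVV are values of a logistic function, so they lie in $(0,1)$. Nothing else about the scores or the routing will matter.

First let every response be incorrect. The reject thresholds then stay at $0$. A verifier with accept threshold $0$ accepts, and if the oracle is queried its threshold becomes $1$. A verifier with accept threshold $1$ defers, and its threshold returns to $0$. Each deferral is thus matched with a distinct earlier queried acceptance. In particular there are infinitely many acceptances, and by Equation~\ref{eq:coin} their successive oracle coins are independent and fair.

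Let $t_m$ be the round of the $m$th queried acceptance, and let $F_m$ be the number of acceptances up to and including that round. Then $F_m$ is the $m$th partial sum of i.i.d.\ geometric variables with mean $2$ and variance $2$. The matching gives $m\le t_m\le F_m+m$, and hence
\[
t_m\big(\Err_I(t_m)-\alpha_I\big)=F_m-\tfrac23t_m\ge\tfrac13(F_m-2m).
\]
By the law of the iterated logarithm, almost surely the right side exceeds $\frac13\sqrt{m\log\log m}$ infinitely often, and $t_m\le4m$ for all large $m$. Because $t_m\gamma(t_m)=o(\sqrt{m\log\log m})$, the time
\[
\nu:=\min\{t\ge1:\Err_I(t)>\alpha_I+\gamma(t)\}
\]
is almost surely finite.

Now let the stream present incorrect responses through round $\nu$ and correct ones afterwards. To do so it only needs to see which responses were accepted. For $T\ge\nu$ we have $N_0(T)=\nu$ and $\Err_I(T)=\Err_I(\nu)$. The bound with slack $\gamma$ therefore fails with probability at least $\Pr[\nu\le T]$, which tends to $1$.

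Finally, $N\Delta(N,\delta/K)$ is nondecreasing in $N$, so Equation~\ref{eq:pool} gives $\Delta^I_{\mathrm{pool}}(T,\delta)\le K\Delta(N_0(T),\delta/K)$. Choosing $\gamma(N)=K\Delta(N,\delta/K)=O(N^{-1/2})$ proves the last assertion.
\end{proof}

\end{document}
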